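# A Short Proof of the Data Scaling Law for Pattern Matching on Two-Hop Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang et al. (2025) showed that a learner who treats two input fragments as interchangeable after seeing them agree in $k$ contexts can learn a two-hop task on $n$ tokens from $\tilde O(n^{2.5-0.5/k})$ examples, and that this is tight for $k\ge2$. However, their proof leaves its main difficulty to two connectivity theorems for random intersection graphs. We give a short proof that uses neither. (1) A count of overlapping rectangles shows that each cut of the relevant graph is empty with almost the same probability, on the exponential scale, as if its edges were independent. (2) The upper bound follows by a union bound, and the lower bound by Chebyshev's inequality. (3) For $k=1$, an exact product formula replaces the count. Apart from textbook probability, we quote only Harris's inequality. We recover the full theorem, including unequal token sets and logarithmic factors, and also obtain the exact leading constant for balanced tasks with $k\ge2$.

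## 1 Introduction

A learner can answer an unseen query by replacing one of its fragments with another that behaved identically during training. Chang et al. (2025) formalize this kind of pattern matching through **$k$-coverage**, the set of inputs reachable by substitutions that are each supported by at least $k$ observed contexts. Their main theorem (Theorem 6.1) determines how much data is needed to cover every in-domain input of a two-hop task.

Their argument reduces coverage to the connectivity of random graphs with dependent edges. It then quotes Zhao et al. (2014) for $k\ge2$ and Singer (1995) for $k=1$. A reader who wants a complete proof must therefore work through those results too.

We show that the dependence can be handled directly:

- **One estimate proves both directions for $k\ge2$** (Lemma B.6). It holds for cuts of every size and comes from a count with two cases.
- **The failure probability has an explicit rate** (Theorems B.1 and B.2). A balanced task requires $\Theta(n)$ graphs to be connected at once, which a limit theorem for one graph does not by itself guarantee.
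- **The same estimate gives the leading constant** (App. C). For balanced tasks with $k\ge2$, the threshold is $(2\,k!\ln n)^{1/(2k)}\,n^{2.5-0.5/k}$.

The complete proof of the scaling law is in App. B.

## 2 Related Work

**Coverage on compositional tasks.** The model and the theorem are due to Chang et al. (2025). So are the reduction to evidence graphs, the use of Poissonization, and the plan of combining isolated vertices with a coupon-collector bound. We keep these steps and prove the forms we need. Our contribution is to replace the random graph theory that follows them.

**Random intersection graphs.** For $k=1$, the connectivity threshold was found by Singer (1995), and Rybarczyk (2011) developed a coupling approach. For general $k$, Bloznelis and Łuczak (2013) and Bloznelis and Rybarczyk (2014) treat vertices carrying small item sets of equal size. The closest result is that of Zhao et al. (2014). They couple the binomial model to the equal-size model, control the union of the item sets over every vertex subset, and invoke a separately proved minimum-degree law. They obtain more than coverage requires, including higher connectivity. Our proof needs none of these three steps.

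**Cuts and correlation inequalities.** Summing over cuts and counting isolated vertices is the classical route to the connectivity threshold of Erdős and Rényi (1959). Brody et al. (2024) use the sum over cuts for graphs with limited dependence. We estimate each cut with the inequalities of Harris (1960) and Janson (Janson, 1990; Janson et al., 1990), and include the standard proof of the latter. The factor-two form of Poissonization is also standard (Mitzenmacher and Upfal, 2005, Sec. 5.4). We have not found this combination applied to the connectivity of $k$-intersection graphs.

## 3 Formalizing Two-Hop Coverage with Rows and Columns

A two-hop task is a function $f(x_1,x_2,x_3)=f_2(f_1(x_1,x_2),x_3)$ on a finite set $\mathbb X=\mathcal X_1\times\mathcal X_2\times\mathcal X_3$. We view $\mathbb X$ as a table. Its $r=|\mathcal X_1\times\mathcal X_2|$ **rows** are the pairs $u=(x_1,x_2)$, and its $m=|\mathcal X_3|$ **columns** are the tokens $w=x_3$.

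Let $B$ be the image of $f_1$. The rows split into **classes** $V_b=f_1^{-1}(b)$ for $b\in B$, with smallest size $\hat n$ and largest size $\check n$. Under $\mathbb P_N$, the dataset $D$ is the set of cells hit by $N$ independent uniform draws from $\mathbb X$. We call these cells *observed*. The following notions are those of Chang et al. (2025, App. F.1).

**Definition 3.1 (In-domain closure).** A cell $(u,w)$ belongs to $\overline D$ if row $u$ contains an observed cell and $(v,w)\in D$ for some $v$ in the class of $u$.

**Definition 3.2 (Substitution graph and $k$-coverage).** The graph $G$ joins distinct rows $u,v$ if at least $k$ columns $w$ satisfy $(u,w),(v,w)\in D$ and $f(u,w)=f(v,w)$. A cell $(u,w)$ belongs to $\mathrm{Cover}_k(D)$ if $(v,w)\in D$ for some $v$ in the component of $u$. Coverage is **perfect** if $\overline D\subseteq\mathrm{Cover}_k(D)$.

The **evidence graph** $G_b$ is the subgraph of $G$ induced by $V_b$. Outputs agree within a class, so two rows of $V_b$ are adjacent exactly when they share at least $k$ observed columns.

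The lower bound uses one assumption, which is Assumption F.6 of Chang et al.

**Assumption 3.3 (Separation).** For $b\ne b'$, the functions $f_2(b,\cdot)$ and $f_2(b',\cdot)$ agree on fewer than $k$ columns.

Under this assumption, no edge of $G$ joins different classes. We call a task **balanced** if $|\mathcal X_i|=|B|=|V_b|=n$ for all $i$ and $b$. Taking $f_1$ and $f_2$ to be addition modulo $n$ gives a balanced task that satisfies Assumption 3.3.

## 4 One Cut Estimate Yields the Data Scaling Law

How many examples make coverage perfect?

**Theorem 4.1 (Chang et al., 2025; informal version of Corollary B.4).** *Fix $k\ge1$, let $c=2.5-0.5/k$, and ignore logarithmic factors. On a two-hop task whose token sets and classes have size $\Theta(n)$, coverage is perfect with high probability once $N\gtrsim n^c$. For $k\ge2$, there are such tasks on which perfect coverage fails with high probability for $n^2\lesssim N\lesssim n^c$.*

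An edge of $G_b$ is certified by a fully observed rectangle with two rows and $k$ columns. If cells are observed independently with probability $p$, each row lies in about $n\binom mk p^{2k}$ such rectangles. Setting this number equal to $\ln n$, with $m=n$ and $N\approx n^3p$, gives the exponent $c$.

**At this density, for $k\ge2$, a fully observed rectangle is unlikely to share a cell with any other in its class.** This is the condition under which Janson's inequality lets us treat the rectangles crossing a cut as nearly independent. The classical argument for independent edges then applies.

## 5 Discussion

**Correspondence with the original statements.** Theorems B.1, B.2 and B.3 give Theorems F.7, F.8 and F.16 of Chang et al. Corollary B.4 gives their Corollaries F.9 and F.17, which are the formal content of their main theorem.

Their upper bounds take $\hat n$ to exceed an unspecified function of $\delta$ and the number of classes. Here it suffices that $\hat n\ge\max\{n_0,2\sqrt{|B|/\delta}\}$ for a constant $n_0$. They also define $\hat n$ and $\check n$ using only the classes that $D$ meets. Our proof works class by class and needs only those classes to be connected. It therefore also applies to any fixed family of classes, on the event that $D$ meets no others.

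**Substitutions at other positions.** The formal theorem concerns substitutions of $(x_1,x_2)$, while the general definition of Chang et al. allows any proper subset of positions. Theorem 4.1 also holds under that definition. Every edge of an evidence graph remains a valid substitution, so the upper bound carries over.

For the lower bound, take the balanced task $f=(x_1+x_2\bmod n,\;x_3)$, which satisfies Assumption 3.3. The output together with either $x_1$ or $x_2$ determines the input. Hence no other substitution is ever supported, and the two notions of coverage coincide.

## 6 Conclusion

The two-hop scaling law follows from the probability that a single cut is empty. For $k=1$ this probability has a closed form. For $k\ge2$, a short count estimates it accurately enough to give both bounds and the leading constant.

## A Limitations

As in the original theorem, $k$ is fixed, sampling is uniform, and the lower bound requires $k\ge2$. The results concern coverage and make no claim about trained networks.

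## B Proofs: Perfect Coverage in the Two-Hop Task

App. B.1 fixes notation. App. B.2 states the theorems and derives them from two lemmas, which App. B.3 proves.

### B.1 Preliminaries: Notation and Conventions

Fix $k\ge1$ and $\eta>0$. For $a>0$, put

$$
p_a(n)=\Big(\frac{a\,k!\ln n}{n}\Big)^{\frac1{2k}}\frac1{\sqrt m},
\qquad
T=rm\,p_1(\hat n)=\Big(\frac{k!\ln\hat n}{\hat n}\Big)^{\frac1{2k}}\,r\sqrt m .
$$

Asymptotic notation refers to class sizes tending to infinity. Error terms may depend on $k$, $\eta$ and $a$, and are uniform in everything else.

Under $\mathbb Q_p$, each cell is observed independently with probability $p$. An event is *increasing* if it is preserved by adding observed cells, and *decreasing* if it is preserved by removing them. The probability of such an event is monotone in $p$ under $\mathbb Q_p$, and in $N$ under $\mathbb P_N$.

For a nonempty proper subset $S$ of a class $V_b$, let $C_S$ be the decreasing event that no edge joins $S$ to $V_b\setminus S$.

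### B.2 Main Theorems: Matching Sample Complexity Bounds

**Theorem B.1 (Upper bound, $k\ge2$).** *Let $k\ge2$ and $m\ge\eta\check n$. If $\hat n\ge n_0(k,\eta)$ and $N\ge2T$, then coverage is perfect with probability at least $1-4|B|/\hat n^2$.*

**Theorem B.2 (Upper bound, $k=1$).** *Let $k=1$ and $m\le\hat n/\eta$. If $\hat n\ge n_0(\eta)$ and $N\ge6r\ln\check n$, then coverage is perfect with probability at least $1-4|B|/\hat n^2$.*

**Theorem B.3 (Lower bound, $k\ge2$).** *Let $k\ge2$, $m\ge\eta\hat n$ and $0<\delta<1$, and suppose Assumption 3.3 holds. If $\hat n\ge n_0(k,\eta,\delta)$ and*

$$
\max\Big\{r\ln\frac{4r}{\delta},\ \frac{rm}{\hat n}\ln\frac{4|B|m}{\delta}\Big\}\le N\le 2^{-\frac1{2k}}\,T,
$$

*then coverage is perfect with probability at most $\delta$.*

Since $k!/2\ge(k-1)!$, this range contains the range of Chang et al. Substituting the cardinalities into the three theorems gives the scaling law. In part (i) below, $|B|=\Theta(n)$.

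**Corollary B.4 (Power law).** *Fix $k\ge1$ and $0<\delta<1$, and let $n$ be large.*

*(i) Suppose all token sets and classes have size $\Theta(n)$. Coverage is perfect with probability $1-O(1/n)$ for every $N$ above a threshold that is $O(n^2\ln n)$ for $k=1$, and $O\big(n^{2.5-0.5/k}(k!\ln n)^{1/(2k)}\big)$ for $k\ge2$.*

*(ii) Suppose $k\ge2$, the task is balanced, and Assumption 3.3 holds. Coverage is perfect with probability at most $\delta$ whenever*

$$
n^2\Big(2\ln n+\ln\frac4\delta\Big)\le N\le n^{2.5-0.5/k}\Big(\frac{k!}{2}\ln n\Big)^{\frac1{2k}}.
$$

**Proof of Theorem B.1.** We use two lemmas. The first passes to independent cells.

**Lemma B.5 (Poissonization).** *If $E$ is increasing or decreasing and $p=1-e^{-N/(rm)}$, then $\mathbb P_N(E)\le2\,\mathbb Q_p(E)$.*

The second is the central estimate.

**Lemma B.6 (Empty cuts).** *Fix $k\ge2$ and $a>0$. Let $|V_b|=n$, $m\ge\eta n$ and $p=p_a(n)$. Uniformly over $S\subset V_b$ of size $s\in[1,n-1]$,*

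$$
\mathbb Q_p(C_S)=\exp\Big(-\big(a\ln n+o(1)\big)\frac{s(n-s)}{n}\Big).
$$

Let $p=1-e^{-N/(rm)}$, and consider a class $V_b$ of size $n$. Since $p_1(\hat n)\to0$ and $7^{1/4}<2$, for large $\hat n$ we have

$$
p\ge1-e^{-2p_1(\hat n)}\ge7^{1/4}p_1(\hat n)\ge p_7(\hat n)\ge p_7(n).
$$

Lemma B.6 with $a=7$ and monotonicity give

$$
\mathbb Q_p(C_S)\le n^{-3s}\qquad\text{whenever }1\le s=|S|\le n/2. \tag{1}
$$

If $G_b$ is disconnected, then $C_S$ occurs for one of these sets. By Lemma B.5,

$$
\mathbb P_N(G_b\text{ is disconnected})\le2\sum_{s\ge1}n^s\,n^{-3s}\le\frac4{n^2}.
$$

Hence all evidence graphs are connected with probability at least $1-4|B|/\hat n^2$. In that case, take any $(u,w)\in\overline D$. Some $v$ in the class of $u$ has $(v,w)\in D$, and $v$ is connected to $u$. So $(u,w)$ is covered. ∎

**Proof of Theorem B.2.** It suffices to prove (1), again with $p=1-e^{-N/(rm)}$ and $n=|V_b|$. The hypothesis on $N$ gives $1-p\le n^{-6/m}$.

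A given column has no observed cell in $S$ with probability $x=(1-p)^s$, and none in $V_b\setminus S$ with probability $y=(1-p)^{n-s}$. For $k=1$, the event $C_S$ says that every column misses at least one side. Thus

$$
\mathbb Q_p(C_S)=\big(x+y(1-x)\big)^m.
$$

For $s\le n/2$ and large $n$, we have $y\le x$ and $y\le n^{-3\eta}\le1/4$, so $y\le\sqrt x/2$. Also $1-x\le2(1-\sqrt x)$. Therefore $x+y(1-x)\le\sqrt x$, and $\mathbb Q_p(C_S)\le x^{m/2}\le n^{-3s}$. ∎

**Proof of Theorem B.3.** If $D$ meets every row and every set $V_b\times\{w\}$, then $\overline D=\mathbb X$. A union bound gives

$$
\mathbb P_N(\overline D\ne\mathbb X)\le r\,e^{-N/r}+|B|m\,e^{-N\hat n/(rm)}\le\delta/2. \tag{2}
$$

It remains to show that the increasing event $F=\{\mathrm{Cover}_k(D)=\mathbb X\}$ has probability $o(1)$. Put $n=\hat n$ and $p=p_{1/2}(n)$. Since $1-e^{-N/(rm)}\le N/(rm)\le p$, Lemma B.5 gives $\mathbb P_N(F)\le2\,\mathbb Q_p(F)$.

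Work under $\mathbb Q_p$. Choose a class $V_b$ of size $n$, and let $Z$ count the isolated vertices of $G_b$. A row $u$ is isolated exactly when $C_{\{u\}}$ occurs. If $u$ and $v$ are both isolated, then $C_{\{u,v\}}$ occurs. Lemma B.6 with $s=1$ and $s=2$ therefore gives

$$
\mathbb EZ=(1+o(1))\sqrt n,\qquad \mathbb E[Z(Z-1)]\le(1+o(1))\,n.
$$

So $\operatorname{Var}Z=o(n)$, and Chebyshev's inequality yields $\mathbb Q_p(Z=0)=o(1)$.

By Assumption 3.3, a row isolated in $G_b$ is isolated in $G$. Its only covered cells are then its observed ones. Thus $F$ requires either $Z=0$ or a fully observed row in $V_b$. Since $p\to0$ and $m\ge\eta n$,

$$
\mathbb Q_p(F)\le\mathbb Q_p(Z=0)+np^m=o(1).\qquad\blacksquare
$$

### B.3 Background and Proofs of the Lemmas

**Proof of Lemma B.5.** Make $L\sim\mathrm{Poisson}(N)$ uniform draws. The cell counts are independent Poisson variables with mean $N/(rm)$, so

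$$
\mathbb Q_p(E)=\sum_j\Pr(L=j)\,\mathbb P_j(E).
$$

By monotonicity, $\mathbb P_j(E)\ge\mathbb P_N(E)$ either for all $j\ge N$ or for all $j\le N$. Each range has probability at least $1/2$, because an integer mean of a Poisson variable is also a median (Hamza, 1995). ∎

Harris's inequality (Harris, 1960) states that $\mathbb E[gh]\ge\mathbb E g\,\mathbb E h$ for any two decreasing functions $g,h$ of finitely many independent Bernoulli variables. The following consequence is standard. We include its proof, following Janson et al. (2000, Sec. 2.2).

**Lemma B.7 (Harris and Janson bounds).** *Let $0<p<1$, and let $A_1,\dots,A_M$ be sets of $\ell\ge1$ cells each. Under $\mathbb Q_p$, let $I_i$ be the indicator of $A_i\subseteq D$. Put*

$$
X=\sum_iI_i,\qquad \mu=Mp^\ell,\qquad Y_i=\sum_{j:\,A_j\cap A_i\ne\varnothing}I_j.
$$

*If $\mathbb E[Y_i\mid I_i=1]\le\kappa$ for all $i$, then*

$$
(1-p^\ell)^M\le\mathbb Q_p(X=0)\le e^{-\mu/\kappa}.
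$$

**Proof.** The lower bound is Harris's inequality applied repeatedly to the functions $1-I_i$.

For the upper bound, let $\psi(t)=\mathbb Ee^{-tX}$ for $t\ge0$. Given $I_i=1$, the cells outside $A_i$ remain independent, and $X-Y_i$ depends only on those cells. Harris's inequality, followed by Jensen's, gives

$$
\mathbb E[e^{-tX}\mid I_i=1]\ge\mathbb E[e^{-tY_i}\mid I_i=1]\;\mathbb Ee^{-t(X-Y_i)}\ge e^{-t\kappa}\psi(t).
$$

Hence $-\psi'(t)=\sum_ip^\ell\,\mathbb E[e^{-tX}\mid I_i=1]\ge\mu e^{-t\kappa}\psi(t)$. Divide by $\psi(t)$ and integrate over $[0,\infty)$. Since $\psi(0)=1$ and $\psi(\infty)=\mathbb Q_p(X=0)$, we get $-\ln\mathbb Q_p(X=0)\ge\mu/\kappa$. ∎

**Proof of Lemma B.6.** A *rectangle* is a set of cells $\{u,v\}\times K$, where $u\in S$, $v\in V_b\setminus S$, and $K$ is a set of $k$ columns. The event $C_S$ says that no rectangle is fully observed. We apply Lemma B.7 to the $M=s(n-s)\binom mk$ rectangles, with $\ell=2k$. By the choice of $p$,

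$$
\mu=s(n-s)\binom mk p^{2k}=\big(1+O(1/n)\big)\,\frac{s(n-s)}n\,a\ln n. \tag{3}
$$

Condition on one rectangle $\{u,v\}\times K$ being observed. Any other rectangle that meets it has $j\le k-1$ columns outside $K$. For each $j$, there are at most $2^km^j$ choices for its column set. There are two cases for its rows.

- **Both rows are shared.** Then $j\ge1$, and $2j$ further cells must be observed.
- **One row is shared.** There are $(s-1)+(n-s-1)<n$ choices for the pair of rows. Then $k+j$ further cells must be observed: $k$ in the new row and $j$ in the shared row.

Counting the rectangle itself, we may take

$$
\kappa=1+2^k\sum_{j=1}^{k-1}(mp^2)^j+2^k\,np^k\sum_{j=0}^{k-1}(mp)^j.
$$

We have $mp^2=(a\,k!\ln n/n)^{1/k}$, so the first sum is $o(1/\ln n)$. Since $k\ge2$ and $m\ge\eta n$, we also have $mp=\sqrt{m\cdot mp^2}=\Omega(n^{1/4})$. The second sum is therefore dominated by its last term, and

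$$
np^k(mp)^{k-1}=\frac{n\,(mp^2)^k}{mp}=\frac{a\,k!\ln n}{mp}=o(1/\ln n).
$$

Thus $\kappa=1+o(1/\ln n)$. Since also $p^{2k}=o(1/\ln n)$, both bounds in Lemma B.7 have the form $\exp\big(-(1+o(1/\ln n))\mu\big)$, with errors independent of $S$. Substituting (3) proves the lemma. ∎

This completes the proof of the scaling law.

## C Additional Result: The Leading Constant

**Theorem C.1 (Sharp threshold).** *Fix $k\ge2$ and $0<\varepsilon<1$. For a balanced task, put*

$$
N^\star=(2\,k!\ln n)^{\frac1{2k}}\,n^{2.5-0.5/k}.
$$

*If $N\ge(1+\varepsilon)N^\star$, then coverage is perfect with probability $1-o(1)$. If Assumption 3.3 holds and $3n^2\ln n\le N\le(1-\varepsilon)N^\star$, then it is perfect with probability $o(1)$.*

**Proof.** Note that $N^\star=n^3p_2(n)$.

*Above the threshold.* For large $n$ we have $1-e^{-N/n^3}\ge p_a(n)$, where $a=2(1+\varepsilon/2)^{2k}>2$. For $1\le s\le n/2$, put $\sigma=s(n-s)/n\ge s/2$. Bernoulli's inequality gives $n^{s/n}\le1+s\le2s$, so

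$$
\binom ns\le\Big(\frac{en}s\Big)^s\le(2e)^sn^{\sigma}\le(30n)^{\sigma}.
$$

Let $\theta=31n^{1-a}$. By Lemma B.6, a given evidence graph is disconnected under $\mathbb Q_{p_a(n)}$ with probability at most

$$
\theta^{1-1/n}+\sum_{s\ge2}\theta^{s/2}=O(n^{1-a}).
$$

Lemma B.5 and a union bound over the $n$ classes give failure probability $O(n^{2-a})=o(1)$.

*Below the threshold.* The first inequality in (2) gives $\mathbb P_N(\overline D\ne\mathbb X)\le2/n$. Put $a=2(1-\varepsilon)^{2k}<2$ and $p=p_a(n)$. As in the proof of Theorem B.3, $\mathbb P_N(F)\le2\,\mathbb Q_p(F)$.

Now let $Z$ count the isolated rows in all classes, under $\mathbb Q_p$. Lemma B.6 gives $\mathbb EZ=(1+o(1))n^{2-a}\to\infty$. Two given rows are both isolated with probability at most $(1+o(1))n^{-2a}$. This follows from Lemma B.6 if they share a class, and from independence otherwise. Chebyshev's inequality gives $\mathbb Q_p(Z=0)=o(1)$, and so

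$$
\mathbb Q_p(F)\le\mathbb Q_p(Z=0)+n^2p^n=o(1).\qquad\blacksquare
$$
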